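# Order 1/3 Is the Threshold of Tractability under the Hölderian Gradient Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine for which orders γ the Hölderian error bound $\mathrm{dist}(x,X^*)\le\kappa\|J(x)^TF(x)\|^\gamma$ makes a system $F(x)=0$ fast to solve. Suppose that $\gamma\ge1/3$, that the bound holds on the initial level set with known κ, and that $F$ has Lipschitz first and second derivatives. Then a deflated multi-step Levenberg-Marquardt (LM) method converges superlinearly. It reaches residual ε in $O(n\log\log(1/\varepsilon))$ iterations, each of cost polynomial in $n$ and κ, whatever the singular values of the Jacobian at the solution. For every fixed $\gamma<1/3$, the corresponding promise problem, with ε given in binary, is PLS-complete, already for explicit quadratic systems with $\kappa=1$. It remains at least as hard as Sink-of-Verifiable-Line when the solution is the only stationary point of $\|F\|^2$ and the bound holds with $\kappa=4$ on the whole unit ball around it.**

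***Index Terms*—multi-step LM method, nonlinear equations, Hölderian error bound, deflation, PLS-completeness.**

## I. Introduction

We study the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ has Jacobian $J$ and a nonempty solution set $X^*$. Norms are Euclidean or spectral, and $\phi=\frac12\|F\|^2$. Our subject is the Hölderian gradient error bound of order $\gamma\in(0,1]$,

$$\mathrm{dist}(x,X^*)\le\kappa\|J(x)^TF(x)\|^\gamma. \tag{2}$$

Zeng and Zhou [1] introduced it into the study of multi-step LM methods. Their motivating example, Powell's singular function, has order $1/3$.

### A. Related Works

Under a Lipschitz error bound, the LM method converges quadratically [2], and Jacobians can be reused without losing superlinear convergence [3]. The case $\gamma=1$ of (2) appears in [4]. Superlinear rates under Hölderian bounds on the residual [5], [6] require orders that exclude double roots.

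Deflation restores quadratic convergence at isolated singular zeros [7], [8], [9], and [10] gives a superlinear method for corank-one polynomial systems that uses only $F$ and $J$. These results are local, and their neighborhoods and constants depend on the structure of the singularity.

On the negative side, oracle lower bounds are known for first-order methods under Łojasiewicz conditions [11]. Oracle bounds cannot show that quadratic systems are hard, since $n+1$ evaluations of $F$ and $J$ determine such a system. Stationary points are hard to compute for functions given by circuits [12], [13], for quadratic programs [14] and for polynomials [15]. These hardness results do not provide an error bound with fixed order and constant.

### B. Motivation

Theorem 3.1 of [1] asserts superlinear convergence for every order γ. Its proof uses (2) with exponent one, for instance in formulas (45) and (54) there, and the assertion fails in general. Take $F(x)=x^2$ near zero, which has order $1/3$. An LM step from $x>0$ with a stored derivative $G\ge2x$ has length $Gx^2/(G^2+\lambda)\le x/2$, so the convergence is at best linear.

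The question behind [1] remains. For which orders does (2) allow *some* method to converge fast, at a cost controlled by the constants in the assumptions? An asymptotic rate does not answer this, because it permits an arbitrarily long slow phase.

*Definition 1.1:* Let $\kappa\ge1$. The pair $(F,x_0)$ satisfies $\mathrm{EB}(\gamma,\kappa)$ if $J$ is 1-Lipschitz, $\|F(x_0)\|\le1$, and (2) holds on $\mathcal L=\{x:\|F(x)\|\le\|F(x_0)\|\}$.

The two constants equal to one are obtained by rescaling $F$.

*Definition 1.2:* In problem $\mathcal Q(\gamma)$ we are given a polynomial system $F$ of degree at most two, a point $x_0$ and $\varepsilon\in(0,1)$, all rational and in binary, and an integer κ in unary. We are promised $\mathrm{EB}(\gamma,\kappa)$. The task is to find $x$ with $\|F(x)\|\le\varepsilon$.

We show that the answer changes exactly at the order of Powell's function.

1. For $\gamma\ge1/3$, known κ and Lipschitz $F''$, a modified multi-step method is superlinear, with a uniform $\log\log(1/\varepsilon)$ bound (Theorem 2.1). The solutions need not be isolated.
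2. Problem $\mathcal Q(\gamma)$ is solvable in polynomial time for $\gamma\ge1/3$ and is PLS-complete for every $\gamma<1/3$ (Theorem 4.1). Here PLS is the class of polynomial local search problems [16].
3. For $\gamma<1/3$, hardness in the sense of Sink-of-Verifiable-Line persists with a unique stationary point and an error bound on a ball of radius one (Theorem 4.2).

Thus, unless all of PLS is solvable in polynomial time, no algorithm for $\mathcal Q(\gamma)$ with $\gamma<1/3$ has even a uniform linear rate with polynomial constants and polynomial time per step.

Section II presents the algorithm and its convergence. Section III shows how quadratic systems simulate smooth functions. Section IV proves the hardness results, and Section V concludes.

## II. A deflated multi-step LM algorithm and its convergence

Put $r(x)=\|F(x)\|^{1/2}$. An *LM step* maps $x$ to $x+d$, where

$$d=-(J^TJ+\|F\|I)^{-1}J^TF. \tag{3}$$

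The first two lemmas use standard ideas: majorization of the residual [17], [18] and a variational-principle argument as in [19].

*Lemma 2.1:* Under $\mathrm{EB}(\gamma,\kappa)$, every point of $\mathcal L$ satisfies $\|J^TF\|\ge\min\{r^3/2,(r/\kappa)^{1/\gamma}\}$.

*Proof:* Let $\bar x$ be a solution nearest to $x$. If $\|\bar x-x\|\ge r$, use (2). Otherwise $\|F+J(\bar x-x)\|\le r^2/2$. The inner product with $F$ gives $r^4-r\|J^TF\|\le r^4/2$. ∎

*Lemma 2.2:* Let $J$ be 1-Lipschitz, $r=r(x)>0$ and $\kappa_0\ge1$. Suppose that $\|J(y)^TF(y)\|\ge r(y)^3/(2\kappa_0^3)$ whenever $r/2\le r(y)\le r$. With $K=200\kappa_0^6$, the LM step satisfies

$$\|d\|\le r,\qquad r(x+d)\le(1-1/K)r. \tag{4}$$

*Proof:* Put $\beta=5\kappa_0^3$ and $\alpha=\beta^{-2}$. Let $y$ minimize $r(y)+\|y-x\|/\beta$ over $\|y-x\|\le r/\beta$. If $y$ is on the boundary, then $r(y)\le(1-\alpha)r$. If $y$ is interior, then $r(y)<r/2$, since otherwise

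$$\|\nabla r(y)\|=\frac{\|J(y)^TF(y)\|}{2r(y)^3}>\frac1\beta.$$

In both cases

$$\|F+J(y-x)\|\le\big((1-\alpha)^2+\alpha/2\big)r^2\le(1-\alpha)r^2.$$

The step $d$ minimizes $m(d)=\|F+Jd\|^2+r^2\|d\|^2$. Hence $m(d)\le m(y-x)\le(1-\alpha/2)r^4$, and in particular $\|d\|\le r$. Finally,

$$\|F(x+d)\|\le\|F+Jd\|+\tfrac12\|d\|^2\le\frac{r^4+m(d)}{2r^2}\le(1-\alpha/4)r^2.$$

Taking square roots gives (4). ∎

**Assumption 2.1.** $\mathrm{EB}(\gamma,\kappa)$ holds with $\gamma\ge1/3$, and $F''$ exists and is 1-Lipschitz.

By Lemma 2.1, inequality (4) then holds on $\mathcal L$ with $K=200\kappa^6$.

The algorithm below asks the nearly singular block of the Jacobian to vanish, as deflation methods do [7], [9]. Its truncation rule makes the estimates independent of small singular values. We write $F_k$, $J_k$, $r_k$ for the values at $x_k$.

**Algorithm 1.**

**Step 0.** Given $x_0$ and κ, set $K=200\kappa^6$, $R=4K$, $D=4\sqrt nR$ and $k=0$.

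**Step 1.** If $F_k=0$, stop. Compute a singular value decomposition (SVD)

$$J_k=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,$$

where $\Sigma_1$ contains the $p=p_k$ singular values larger than $D^2r_k$.

**Step 2.** With $v_j$ denoting the columns of $V_2$, form

$$M(w)=U_2^T\Big[J_k+\sum_jw_j\frac{J(x_k+r_kv_j)-J_k}{r_k}\Big]V_2.$$

List its entries as a vector $b+Bw$. Compute an SVD $B=\sum_is_i\xi_i\zeta_i^T$ with $s_1\ge s_2\ge\dots>0$. Let $l\ge0$ be the largest index such that $|\xi_i^Tb|\le Rr_ks_i$ for all $i\le l$. Set

$$w_k=-\sum_{i\le l}\frac{\xi_i^Tb}{s_i}\zeta_i,\qquad y_k=x_k+V_2w_k.$$

**Step 3.** Reuse $J_k$ to compute $\hat y_k=y_k-V_1\Sigma_1^{-1}U_1^TF(y_k)$. Let $\tilde x_k$ be whichever of $x_k$ and $\hat y_k$ has the smaller residual.

**Step 4.** Take LM steps from $\tilde x_k$, possibly none, until $r\le r_k/D$. Call the result $x_{k+1}$, increase $k$ and go to Step 1.

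Terms containing empty blocks are omitted.

*Lemma 2.3:* Under Assumption 2.1, Step 4 takes at most $\lceil K\ln D\rceil$ LM steps. The iterates converge to some $z\in X^*$, and

$$\|x_k-z\|\le Dr_k,\qquad\|\tilde x_k-z\|\le Rr_k/2. \tag{5}$$

*Proof:* By (4), Step 4 has the stated length and moves the point by at most $Kr_k$. We have $\|w_k\|\le\sqrt nRr_k$. Since $U_1^TJ_kV_2=0$, this gives $\|U_1^TF(y_k)\|\le D^2r_k^2$, and so $\|\hat y_k-y_k\|\le r_k$. Therefore $\|x_{k+1}-x_k\|\le Dr_k/2$. Summation, with $r_{k+1}\le r_k/D$, proves convergence and the first bound. The second follows from $\|\tilde x_k-z\|\le Kr_k+Dr_{k+1}\le(K+1)r_k$. ∎

Let $\tau_i=\min\{1,\sigma_i(J(z))\}$, with singular values in decreasing order. Put $\tau_0=1$ and $\tau_{n+1}=0$.

*Lemma 2.4:* Under Assumption 2.1 there is $C=D^{O(1)}\ge2D^2$ such that, with $p=p_k$,

$$r_{k+1}^2\le C\max\{r_k\tau_{p+1},\ r_k^3/\tau_p\}. \tag{6}$$

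*Proof:* Write $r=r_k$ and $\delta=\tau_{p+1}+r^2/\tau_p$. In this proof $O(\cdot)$ hides fixed powers of $D$. We may assume $\tau_{p+1}<r$, since otherwise (6) is immediate. By (5), $\|J(z)-J_k\|\le Dr$, and hence $\|\Sigma_1^{-1}\|\le2/\tau_p$.

Put $e=z-x_k$ and $w^*=V_2^Te$. From $F_k+J_ke=O(r^2)$ we obtain

$$V_1^Te=O(r^2/\tau_p). \tag{7}$$

Let $A_{ij}=U_i^TJ(z)V_j$. Then $\|A_{12}\|,\|A_{21}\|\le Dr$ and $\sigma_{\min}(A_{11})\ge\sigma_p(J_k)/2>4r$. Block elimination transforms $(A_{ij})$ into $\mathrm{diag}(A_{11},S)$, where $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. The two triangular factors and their inverses have norm at most two. Thus

$$\min\{\sigma_{\min}(A_{11}),\|S\|\}\le4\tau_{p+1}<4r.$$

It follows that $\|S\|\le4\tau_{p+1}$ and $A_{22}=O(\delta)$.

For $w=O(r)$, Taylor's formula gives

$$M(w)=U_2^TJ(x_k+V_2w)V_2+O(r^2). \tag{8}$$

By (7) and (8), $M(w^*)=O(\delta)$.

We claim that $\|b+Bw_k\|\le2\|b+Bw^*\|$. If $l=\mathrm{rank}\,B$, then $w_k$ is a least squares solution and the claim holds. Otherwise let Π project onto the orthogonal complement of $\xi_1,\dots,\xi_l$. Then

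$$b+Bw_k=\Pi b,\qquad\|\Pi b\|>Rrs_{l+1},\qquad\|\Pi B\|=s_{l+1}.$$

The vector $w'=V_2^T(\tilde x_k-x_k)$ equals $0$ or $w_k$, so $\Pi Bw'=0$. By (5),

$$\|\Pi Bw^*\|=\|\Pi B(w^*-w')\|\le s_{l+1}Rr/2\le\|\Pi b\|/2.$$

Hence $\|b+Bw^*\|\ge\|\Pi b\|/2$, which proves the claim.

By (8), we now have $U_2^TJ(y_k)V_2=O(\delta)$. The trapezoidal rule gives

$$F(y_k)=\tfrac12\big(J(y_k)+J(z)\big)(y_k-z)+O(r^3).$$

The blocks $U_2^TJ(y_k)V_1$ and $A_{21}$ are $O(r)$, and $V_1^T(y_k-z)=-V_1^Te$. Together with (7), this yields $U_2^TF(y_k)=O(r\delta)$. Finally $\hat y_k-y_k=O(r^2/\tau_p)$, so

$$F(\hat y_k)=U_2U_2^TF(y_k)+O(r\|\hat y_k-y_k\|)=O(r\delta).$$

Since $r_{k+1}^2\le\|F(\hat y_k)\|$, inequality (6) follows. ∎

*Theorem 2.1:* Under Assumption 2.1, Algorithm 1 converges to a solution and $\|F_{k+1}\|=O(\|F_k\|^{3/2})$. For every $\varepsilon\le1/4$, it reaches $\|F_k\|\le\varepsilon$ within $O(n\log\log(1/\varepsilon))$ iterations, with an absolute implied constant. Each iteration uses two SVDs and $O(n+\kappa^6\log(2n\kappa))$ evaluations of $F$ and $J$ and linear solves.

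*Proof:* The cost of an iteration follows from Lemma 2.3. Say that $k$ lies in *gap* $p$ if

$$2C\tau_{p+1}\le r_k\le\tau_p/(2C).$$

In that case (5) and singular value perturbation give $p_k=p$. Any other $r_k$ is within a factor $2C$ of some $\tau_i$. Since $r_{k+1}\le r_k/D$ and $C=D^{O(1)}$, only $O(n)$ indices lie in no gap.

In gap $p$, put

$$a_k=\log_2\frac{\tau_p}{Cr_k}\ge1,\qquad b_k=\log_2\frac{r_k}{C\tau_{p+1}}\ge1,$$

where $b_k=\infty$ is allowed. The first sequence increases and the second does not. Suppose $r_k^2>\varepsilon$.

*Case 1:* The second term attains the maximum in (6). Then $a_{k+1}\ge\frac32a_k$, while $a_k\le\log_2(1/\varepsilon)$.

*Case 2:* The first term attains it. Then $b_{k+1}\le b_k/2$. Moreover $\tau_{p+1}\ge r_k^2>\varepsilon$, so $b_k\le\log_2(1/\varepsilon)$.

Each case therefore occurs $O(\log\log(1/\varepsilon))$ times in each of the $n+1$ gaps. All large $k$ lie in the gap $p=\mathrm{rank}\,J(z)$, where $\tau_{p+1}=0$. There (6) gives the order $3/2$. ∎

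The proofs use only points within distance $2Dr_0$ of $x_0$. The theorem therefore also holds when the assumptions are imposed only near a solution and $x_0$ is close enough to it.

## III. Quadratic systems that simulate smooth functions

Fix $\gamma<1/3$. Our constructions start from a combinatorial instance of size ℓ. A positive number is *moderate* if it lies between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$. All moderate bounds below are computable in polynomial time. Parameters described as small or large are moderate powers of two, chosen in the order in which they appear.

A function $g:R^3\to R$ is *efficient* if it is $C^2$, its support has moderate radius, its derivatives up to order two have a moderate bound, and its values can be computed to any requested number of bits in polynomial time. Difference quotients then compute its gradient as well.

Let $c(h)=1/(1-ih)$ for real $h$. Then $|c|\le1$, $|c'|\le1$ and

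$$|c|^2=\mathrm{Re}\,c. \tag{9}$$

A *network* with input $\xi\in R^3$ consists of complex gates

$$u_j(\xi)=c\big(h_j(\xi,u_1(\xi),\dots,u_{j-1}(\xi))\big),\qquad j=1,\dots,N.$$

Each $h_j$ is a real linear form, with rational coefficients, in ξ and the real and imaginary parts of earlier gates. We take $h_1=0$, so that $u_1=1$ supplies constants. An *output* is a real linear form in the gates.

The next lemma uses the familiar device of shifted grids for extracting bits (cf. [14]), here with control of the gradient.

*Lemma 3.1:* Given an efficient $g$ and a moderate τ, one can construct in polynomial time a network with an output $\tilde g$ such that $|\tilde g-g|+\|\nabla\tilde g-\nabla g\|\le\tau$ on $R^3$.

*Proof:* Put $\theta_i=2\arctan\xi_i$. Then $2c(\xi_i)-1=\cos\theta_i+i\sin\theta_i$ and $|d\theta_i/d\xi_i|\le2$. As a function of θ, $g$ extends to the torus with a moderate $C^2$ bound $B$. We first approximate it by a program of additions and multiplications in $\cos\theta_i$, $\sin\theta_i$ and rational constants.

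Let $\chi_j$ be the $j$th iterate of $\chi(z)=(3z-z^3)/2$ on $[-1,1]$. We have $1-\chi^2\le(1-z^2)^2$ and $\chi'=\frac32(1-z^2)$. Hence

$$|\chi_j(z)-\mathrm{sign}\,z|,\ |\chi_j'(z)|\ \le\ 2^j\exp(-2^{j-1}z^2). \tag{10}$$

Let $k$ be a large polynomial in ℓ and put $\Delta=2\pi4^{-k}$. Call a quantity *negligible* if it is at most $2^{\mathrm{poly}(\ell,k)}\exp(-2^{k-5})$. Consider the grids

$$\Gamma_0=\Delta\mathbb Z,\qquad\Gamma_1=\alpha+\Delta\mathbb Z,$$

where $\cos\alpha$ and $\sin\alpha$ are rational and $|\alpha-\Delta/2|\le\Delta/100$.

The binary digits of the index of the $\Gamma_0$-cell containing $\theta_i$ are $(1-\mathrm{sign}\sin2^l\theta_i)/2$ for $0\le l<2k$. For $\Gamma_1$, use $\theta_i-\alpha$. Compute the sines by doubling formulas, and replace sign by $\chi_{5k}$. At distance at least $\Delta/8$ from the grid, every sine has modulus at least $\Delta/16$. By (10), the errors in the digits and in their derivatives are then negligible.

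For $e\in\{0,1\}^3$, let $\theta^0$ be the corner of the cell of $\Gamma_{e_1}\times\Gamma_{e_2}\times\Gamma_{e_3}$ containing θ. The function

$$g(\theta^0)+\sum_i\partial_ig(\theta^0)\sin(\theta_i-\theta_i^0)$$

is a linear combination of $1,\cos\theta_i,\sin\theta_i$. A Boolean circuit of polynomial size computes its seven coefficients from the digits, to accuracy $\Delta^2$. Replace each NAND gate by $1-ab$ and feed in the approximate digits. Call the resulting function $g_e$.

All simulated Boolean gates stay in $[0,1]$. So $g_e$ and $\nabla g_e$ are bounded everywhere by $2^{\mathrm{poly}(\ell,k)}$. If each $\theta_i$ is at distance at least $\Delta/8$ from $\Gamma_{e_i}$, then

$$g_e-g=O(B\Delta^2),\qquad\nabla g_e-\nabla g=O(B\Delta). \tag{11}$$

Now put

$$\pi_0(\theta_i)=\tfrac12\big(1-\chi_k(\cos4^k\theta_i)\big),\qquad\pi_1=1-\pi_0,\qquad\Pi_e=\prod_i\pi_{e_i}(\theta_i).$$

The $\Pi_e$ sum to one and have gradients $O(8^k)$. By (10), $\Pi_e$ and $\nabla\Pi_e$ are negligible if some $\theta_i$ is within $\Delta/8$ of $\Gamma_{e_i}$. With (11), this shows that $\sum_e\Pi_eg_e$ is within $O(B2^{-k})$ of $g$ in $C^1$. Fix $k$ so that this error is at most $\tau/4$.

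All intermediate values of the program, and their gradients, have moderate bounds. Write each product as a difference of squares, and replace each square $v^2$ by

$$\mu^{-2}\big(1-\mathrm{Re}\,c(\mu v)\big)=\frac{v^2}{1+\mu^2v^2}.$$

On a moderate range, this changes the squaring function by $2^{\mathrm{poly}(\ell)}\mu^2$ in $C^1$. Each subsequent operation multiplies errors by a moderate factor, and there are polynomially many operations. A small μ gives the required network. ∎

We now treat the gates as unknowns. Define the quadratic residuals

$$E_j(\xi,u)=(1-ih_j(\xi,u))u_j-1,$$

each counted as two real equations. For a linear map $a(\xi,u)$ with rational coefficients of polynomial size, and for $0<\omega\le1/2$, put

$$\tilde G(\xi)=a(\xi,u(\xi)),\qquad P=(E,\omega a),\qquad\psi=\tfrac12\|P\|^2. \tag{12}$$

Giving the output of a circuit a very small weight is an idea from the local search literature; see [14] and the references there.

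*Lemma 3.2:* There is a moderate $\Lambda\ge1$, independent of ω, such that

$$\|u-u(\xi)\|+\|a-\tilde G(\xi)\|\le\Lambda\|E\|. \tag{13}$$

Given a moderate $\sigma\le1$ and a small ω, there is a moderate $\sigma_1$ such that $\|\nabla\psi\|\ge\sigma_1\|P\|$ at every point where

$$\|u\|\le2N,\quad\omega\|a\|\le2N,\quad\|\nabla\psi\|\le1,\quad\|\tilde G'(\xi)^T\tilde G(\xi)\|\ge\sigma\|\tilde G(\xi)\|.$$

*Proof:* We have $|u_j-c(h_j(\xi,u))|\le|E_j|$, and $c$ is 1-Lipschitz. Induction on $j$ proves (13) and gives moderate bounds on $u'(\xi)$ and $\tilde G'(\xi)$. Below, $\Lambda_1,\Lambda_2,\Lambda_3$ are moderate and independent of ω, and $\eta=\|\nabla\psi\|$.

The matrix $\partial E/\partial u$ is block triangular. Its diagonal blocks are multiplications by $1-ih_j$, whose inverses have norm at most one. Its other blocks have moderate bounds when $\|u\|\le2N$. So its inverse has a moderate bound, and the formula for $\nabla_u\psi$ gives

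$$\|E\|\le\Lambda_1(\eta+\omega^2\|a\|). \tag{14}$$

Next differentiate ψ along $\dot z=(\dot\xi,u'(\xi)\dot\xi)$. We have $E'(\xi,u(\xi))\dot z=0$, and $E'$ has a moderate Lipschitz constant. By (13), $\|E'(\xi,u)\dot z\|$ is at most a moderate multiple of $\|E\|\|\dot\xi\|$. Therefore

$$\omega^2\|\tilde G'(\xi)^Ta\|\le\Lambda_2(\eta+\|E\|^2). \tag{15}$$

Combine (13), (14) and (15) with the hypotheses on $\tilde G$ and η to obtain

$$\sigma\|a\|\le\Lambda_3\big(\omega^{-2}\eta+\omega^2\|a\|^2+\omega^2\|a\|\big)\le\Lambda_3\big(\omega^{-2}\eta+3N\omega\|a\|\big).$$

For $\omega\le\sigma/(6N\Lambda_3)$, the last term can be absorbed. Thus $\|a\|$, and by (14) also $\|E\|$, is at most a moderate multiple of η. ∎

The restriction $\gamma<1/3$ enters only through the following lemma.

*Lemma 3.3:* Let $F(x)=\varrho^2Q(x/\varrho)$. Then $J$ has the same Lipschitz constant as $Q'$, and

$$(J^TF)(\varrho w)=\varrho^3(Q'^TQ)(w).$$

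Suppose that $d=\mathrm{dist}(w,Q^{-1}(0))\le\bar d$ and $\|(Q'^TQ)(w)\|\ge\sigma d^3$. If $(\varrho\bar d)^{1/\gamma-3}\le\sigma$, then (2) holds at $\varrho w$ with $\kappa=1$.

*Proof:* The first assertions follow from the chain rule. Then $\|J^TF\|\ge\sigma(\varrho d)^3\ge(\varrho d)^{1/\gamma}$. ∎

If σ and $\bar d$ are moderate, then ϱ can be chosen moderate.

## IV. Intractability below order 1/3

In a *layered search problem*, we are given an integer $L\ge1$ in binary and two circuits. The first declares pairs $(j,v)$ valid or invalid, where $0\le j\le L$ and $0\le v<2^m$. The second maps each valid $(j,v)$ with $j<L$ to a valid pair in layer $j+1$. The pair $(0,0)$ is valid. The task is to find a valid pair in layer $L$.

Every PLS problem has this form. Normalize its objective values to lie in $[0,L)$, and label the initial solution by $0$. Declare $(j,v)$ valid if $v$ is feasible and either is locally optimal or has value at least $j$. The second circuit makes an improving move when one exists.

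The case with exactly one valid pair in each layer is *Sink-of-Verifiable-Line* (SVL) [20]. It has no polynomial-time algorithm if indistinguishability obfuscation and one-way permutations exist [21].

As in [12], [13], we represent discrete paths by narrow valleys. Let

$$\vartheta(s)=35s^4-84s^5+70s^6-20s^7\quad(0\le s\le1),$$

extended by $0$ on the left and $1$ on the right. This function is $C^3$, and $0\le\vartheta'\le3$. Put

$$\Theta(s)=\int_{-\infty}^s\vartheta\big((t+1)/2\big)\,dt.$$

Then Θ is convex, vanishes for $s\le-1$, and equals $s$ for $s\ge1$. Write $\xi=(t,y)\in R\times R^2$. Let $e_j$ denote the two coordinate vectors of $R^2$, indexed modulo two.

### A. The error bound on the level set

*Lemma 4.1:* For each layered search problem there are a function $G:R^3\to R$ and a moderate σ with the following properties.

- The function $G-80L^2$ is efficient, and $G(0)=63L^2$.
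- We have $\|\nabla G\|\ge\sigma$ wherever $|G|\le70L^2$.
- Any point with $|G|\le1$ yields a solution by rounding.

*Proof:* Let $\mathcal V_j=\{4v:(j,v)\text{ is valid}\}$, and let $S_j:\mathcal V_j\to\mathcal V_{j+1}$ be the successor map. Put $H=2^{m+3}$ and $\beta(s)=s-\frac12\Theta(2s-2)$. The function β is nondecreasing, equals $s$ for $s\le1/2$, and equals $1$ for $s\ge3/2$.

For $t=3j+s$, where $0\le j<L$ and $0\le s\le3$, write $y'=y\cdot e_j$ and $y''=y\cdot e_{j+1}$. Define

$$W=\min_{v\in\mathcal V_j}\beta\big((y'-v)^2+(y''-\vartheta(s)S_jv)^2\big),\qquad0\le s\le1,$$

$$W=\min_{v\in\mathcal V_{j+1}}\beta\big((y''-v)^2+\vartheta(s-2)^2y'^2+\Theta(y'^2-H^2)\big),\qquad2\le s\le3.$$

The first phase writes the successor, and the last phase erases the old label. For $1\le s\le2$, put

$$W=(1-\vartheta(s-1))W|_{s=1}+\vartheta(s-1)W|_{s=2}.$$

Successors are valid, so $W|_{s=2}\le W|_{s=1}$. Thus $\partial_tW\le0$ in the middle phase, which is where valleys merge.

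The formulas agree at the junctions. Extend $W$ constantly in $t$ outside $[0,3L]$. In each minimum, only the nearest multiple of four can give a value below one. So $W$ is $C^2$ and is computable in polynomial time. It equals one for $\|y\|\ge2H$.

Set

$$f=(t-12L)^2-81L^2+1000L^2W,\qquad G=f-\Theta(f-80L^2).$$

Then $G-80L^2$ is efficient and $G(0)=63L^2$. Where $|G|\le70L^2$, we have $G=f$ locally and $W<1/2$.

Consider such a point. In a middle phase, $\partial_tf\le-18L$. Elsewhere, $W$ locally equals one of the arguments of β above. That argument is convex in $y$ and vanishes within distance $3H$. Together with direct differentiation in $t$, this gives

$$W\le3H\|\nabla_yW\|,\qquad|\partial_tW|\le12H\sqrt W.$$

If $\|\nabla f\|<\sigma$ for a small σ, these inequalities force $1000L^2W\le1/2$ and $|t-12L|\le1/2$. Then $f\le-81L^2+1$, a contradiction.

Finally, $|G|\le1$ implies $t\ge3L-1$ and $W<1/2$. Hence $y\cdot e_L$ is within distance one of $\mathcal V_L$. ∎

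*Theorem 4.1:* For $\gamma\ge1/3$, problem $\mathcal Q(\gamma)$ is solvable in polynomial time. For each fixed $\gamma<1/3$, it is PLS-complete: it reduces to a problem in PLS, and every PLS problem reduces to instances satisfying the promise with $\kappa=1$.

*Proof:* Let $\gamma\ge1/3$. By (4), $O(\kappa^6\log(2/\varepsilon))$ LM steps suffice, and their total length is $O(\kappa^6)$. While $\|F\|>\varepsilon$, computing each step to polynomially many bits retains half of the guaranteed decrease. This gives a polynomial-time algorithm.

Now let $\gamma<1/3$. While $\|F\|>\varepsilon$, Lemmas 2.1 and 2.2 apply with $\kappa_0^3\ge(2\kappa/\sqrt\varepsilon)^{1/\gamma}$. So $K$ can be taken to be an integer with polynomially many bits. Take as feasible solutions the pairs $(j,x)$, with $x$ on a sufficiently fine grid through $x_0$, such that

$$\|x-x_0\|\le2j,\qquad\|F(x)\|^2\le\|F(x_0)\|^2-j\varepsilon^2/(2K).$$

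Maximize $j$. The neighbor of $(j,x)$ consists of $j+1$ and the rounded LM step from $x$, provided this pair is feasible. This is a PLS problem, and under the promise its local optima satisfy $\|F\|\le\varepsilon$.

For hardness, take $G$ and σ from Lemma 4.1. By Lemma 3.1, there is a network output $\tilde G$ within $\min\{\sigma/2,1/4\}$ of $G$ in $C^1$. Form $P$ by (12), with ω small. Choose a rational $z_0=(0,u_0)$, with $u_0$ close to $u(0)$, so that $\|P(z_0)\|\le64\omega L^2$.

On the level set of $z_0$, we have $\|E\|\le1$, $\omega|a|\le1$ and $|u_j|\le2$. By (13), also $|\tilde G(\xi)|\le69L^2$, and hence $\|\nabla\tilde G\|\ge\sigma/2$. Lemma 3.2 gives $\|\nabla\psi\|\ge\sigma_1\|P\|$ on this level set, with $\sigma_1\le1$ moderate. Points with $\|\nabla\psi\|>1$ satisfy this trivially, because $\|P\|\le1$.

For $z$ in the level set, a minimizer of $\|P(z')\|+\frac{\sigma_1}2\|z'-z\|$ lies in the level set and must therefore be a zero of $P$. Thus

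$$d=\mathrm{dist}(z,P^{-1}(0))\le2\|P(z)\|/\sigma_1\le2/\sigma_1.$$

Consequently $\|\nabla\psi\|$ is at least a moderate multiple of $d^3$.

Multiply $P$ by a small constant so that its Jacobian is 1-Lipschitz, and append two zero equations to make it square. Lemma 3.3 produces $F$ and $x_0=\varrho z_0$ satisfying $\mathrm{EB}(\gamma,1)$. For a small ε, the inequality $\|F\|\le\varepsilon$ implies $\|P\|\le\omega/(4\Lambda)$. By (13), $|G(\xi)|\le1$, which yields a solution of the search problem. ∎

### B. The error bound on the unit ball

The level sets just constructed are very thin. We now obtain the error bound on a ball of fixed radius, with a unique solution.

*Lemma 4.2:* For each SVL instance one can construct in polynomial time a network and a map $\tilde G(\xi)=\xi+Cu(\xi)$, with $C$ a real linear map, having the following properties. The map $\tilde G$ has a unique zero $\xi^*$. Any point within $1/4$ of $\xi^*$ yields the solution. For a moderate σ and all $\xi\in R^3$,

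$$\|\tilde G(\xi)\|\ge\sigma\|\xi-\xi^*\|,\qquad\|\tilde G'(\xi)^T\tilde G(\xi)\|\ge\sigma\|\tilde G(\xi)\|. \tag{16}$$

*Proof:* We first make the line reversible by Bennett's pebbling [22], as in [20], [12]. Pad its length to $2^k$. To pebble the position $2^k$ steps ahead of a pebbled position, recursively pebble the midpoint, pebble the endpoint from there, and undo the first stage. This takes $3^k$ moves and $k+1$ pebbles. Each move places or removes a pebble whose predecessor is pebbled, and the positions after $j$ moves are computable in polynomial time.

Encode the list of labels under the pebbles after $j$ moves by an integer $v_j$. After renaming $L$, we have a sequence $v_0=0,\dots,v_L$ with three properties. We can test whether $v=v_j$. We can compute $v_{j\pm1}$ from $(j,v_j)$. The last term $v_L$ contains the answer. Extend the sequence constantly in both directions.

Choose a moderate $H\ge\max\{100,L+1\}$ exceeding three times an a priori bound on the $v_j$. Put $T=6H^2$ and $M=T^2$. For $t=4H^2+j+s$, with $j\in\mathbb Z$ and $0\le s\le1$, set

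$$p(t)=v_je_j+\big(v_{j-1}+\vartheta(s)(v_{j+1}-v_{j-1})\big)e_{j+1}.$$

This curve is $C^3$, and $\|p\|,\|p'\|\le H$. It vanishes for $t\le4H^2$ and equals $(v_L,v_L)$ for $t\ge5H^2$. With $e=y-p(t)$, define

$$f_0=10T^2+t^2+\|y\|^2,\qquad f_1=4(t-T)^2+M^2\|e\|^2,\qquad f=f_0-\Theta(f_0-f_1).$$

The inequality $f_1<f_0+1$ forces $\|e\|<1/4$ and $|t|\le4T$. Everywhere else $f=f_0$. So $f$ can be computed by rounding $y\cdot e_j$ and testing whether the result is $v_j$.

We claim that $\|\nabla f\|\ge1/M$ wherever $f_1\ge1$. Put $\theta=\Theta'(f_0-f_1)\in[0,1]$ and $X=\partial_t+p'\cdot\nabla_y$. Then $|Xf|\le2H\|\nabla f\|$, and

$$\tfrac12\nabla_yf=(1-\theta)y+\theta M^2e,\qquad\tfrac12Xf=(1-\theta)(t+p'\cdot y)+4\theta(t-T).$$

Suppose that $\|\nabla f\|<1/M$.

*Case 1:* $f_1\le f_0-1$. Then $\theta=1$, and the two formulas give $f_1<1$.

*Case 2:* $f_1\ge f_0+1$. Then $\theta=0$ and $\|(t,y)\|<1/M$. Hence $f_1\le4(T+1)^2+1<f_0$, which is impossible.

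*Case 3:* $|f_1-f_0|<1$. Here $\|y\|\le2H$. If $|t-T|\ge3T/2$, then $p'=0$, and $t$ and $t-T$ have the same sign. So $|Xf|\ge T$, which is impossible. Thus $|t-T|<3T/2$, and therefore $M\|e\|\ge1$.

If $t\le4H^2$, then $y=e$ and $\|\nabla_yf\|\ge2/M$, which is impossible. If $t>4H^2$, the formula for $\nabla_yf$ gives $\theta\le3H/M\le1/2$. Then

$$\tfrac12Xf\ge\tfrac12(4H^2-2H^2)-18TH/M\ge H^2/2,$$

which is again impossible. This proves the claim.

Next we turn $f$ into a square system. Put $A=\mathrm{diag}(2,M,M)$ and $\xi^\circ=(T,v_L,v_L)$, and define

$$V=\big((1-\vartheta(f-1))A^{-1}+\vartheta(f-1)I\big)\nabla f,$$

$$g(f)=f-10T^2\vartheta\Big(\frac{f-1}{40T^2}\Big),\qquad G=\sqrt{g(f)}\,\frac V{\|V\|},\qquad G(\xi^\circ)=0.$$

On the ellipsoid $\mathcal E=\{f_1\le1\}$, we have $G=A(\xi-\xi^\circ)$. Outside $\mathcal E$, we have $f\ge1$ and $\|V\|\ge M^{-2}$. Since $g'\ge1/4$, it follows that outside $\mathcal E$

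$$\|G\|\ge1,\qquad\|G'^TG\|=\tfrac12g'(f)\|\nabla f\|\ge\frac1{8M}.$$

For $\|\xi\|\ge6T$, we have $G=\xi$. Thus the components of $G-\xi$ are efficient.

Approximate them by Lemma 3.1 with a small τ, obtaining $\tilde G$. The map $\xi\mapsto\xi-A^{-1}\tilde G(\xi)$ is a contraction of $\mathcal E$. So $\tilde G$ has a zero $\xi^*$ with $\|\xi^*-\xi^\circ\|=O(\tau)$. We check (16) in three regions.

- On $\mathcal E$, it holds because $\tilde G'=A+O(\tau)$.
- On the rest of the ball of radius $6T$, it follows from the two lower bounds above.
- Outside that ball, it follows from $\tilde G=\xi+O(\tau)$ and $\tilde G'=I+O(\tau)$. ∎

*Theorem 4.2:* Fix $\gamma<1/3$. From an SVL instance one can compute in polynomial time a rational quadratic system $F:R^n\to R^n$ and a rational $\varepsilon>0$ such that:

1. $J$ is 1-Lipschitz, and $F$ has a unique zero $x^*$, with $\|x^*\|,\|F(0)\|\le2^{-n}$.
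2. For all $x\in R^n$, with $d=\|x-x^*\|$,
$$\|J(x)^TF(x)\|\ge\tfrac1{64}\min\{d^3,d^{1/\gamma}\}.$$
Hence $x^*$ is the only stationary point of φ, and (2) holds with $\kappa=4$ on the unit ball around $x^*$.
3. Any $x$ with $\|F(x)\|\le\varepsilon$ yields the solution of the SVL instance in polynomial time.

*Proof:* Form $P$ by (12) from Lemma 4.2, with $a=\xi+Cu$ and ω small. Use $z=(a,u)$ as coordinates. This linear change distorts norms by a moderate factor. The unique zero of $P$ is $z^*=(0,u(\xi^*))$, and $\|z^*\|\le\sqrt N$. By (13) and (16),

$$\|z-z^*\|\le2^{\mathrm{poly}(\ell)}\|P(z)\|. \tag{17}$$

Each $h_j$ is linear in $z$, so

$$z\cdot\nabla\tfrac12|E_j|^2=(1+2h_j^2)|u_j|^2-\mathrm{Re}\big((1-2ih_j)u_j\big)\ge\tfrac34|u_j|^2-1.$$

Summing gives

$$z\cdot\nabla\psi\ge\tfrac34\|u\|^2+\omega^2\|a\|^2-N. \tag{18}$$

Put $R_1=2\sqrt N/\omega$. Suppose that $\|z\|\le R_1$ and that $\|\nabla\psi\|$ is below a suitable moderate threshold. Then (18) and (16) verify the hypotheses of Lemma 3.2. Together with (17), this gives the first of the bounds

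$$\|\nabla\psi\|\ge\sigma_2\|z-z^*\|\quad(\|z\|\le R_1),\qquad z\cdot\nabla\psi\ge\sigma_2\|z\|^2\quad(\|z\|\ge R_1), \tag{19}$$

for a moderate $\sigma_2$. Above the threshold, the first bound is trivial. The second follows from (18).

We now add two equations that dominate at large scales but are very weak at small scales. They are modeled on the classical chain $(x_2-x_1^2,x_2^2)$ from the theory of Łojasiewicz exponents [23]. Let

$$q(z)=\|z\|^2-\sum_j\mathrm{Re}\,u_j.$$

By (9), $q(z^*)=0$, although $z^*$ is unknown. With two new unknowns $b,s$ and $w=(z,b,s)$, define

$$Q(w)=\tfrac14\big(\nu P(z),\ \rho b-q(z),\ b^2+s^2\big).$$

Choose ν so small that $\nu P'$ is 1-Lipschitz, and then ρ so large that $144R_1^6\le\nu^2\sigma_2\rho^4$. The system is square, with $n=2N+5$. Its Jacobian is 1-Lipschitz, and its unique zero is $w^*=(z^*,0,0)$.

Let $\Phi=8\|Q\|^2$ and $\eta=\|\nabla\Phi\|=16\|Q'^TQ\|$. From $\partial_s\Phi=2s(b^2+s^2)$ we get $|s|^3\le\eta$ and $2|b|s^2\le\eta$. The formula for $\partial_b\Phi$ then gives

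$$|\rho^2b+2b^3-\rho q|\le2\eta.$$

Let β be the real root of $\rho^2\beta+2\beta^3=\rho q$, and put $\lambda=q-\rho\beta=2\beta^3/\rho$. Then

$$|b-\beta|\le2\eta/\rho^2,\qquad|\beta|\le|q|/\rho,\qquad|\lambda|\le2|q|^3/\rho^4,$$

and λ has the sign of $q$. Since $\nabla_z\Phi=\nu^2\nabla\psi+(q-\rho b)\nabla q$, we obtain

$$\|\nu^2\nabla\psi+\lambda\nabla q\|\le\eta\,(1+2\|\nabla q\|/\rho). \tag{20}$$

If $\|z\|\le R_1$, then $\|\nabla q\|\le3R_1$ and $|q|\le\min\{2R_1^2,3R_1\|z-z^*\|\}$. Hence

$$\|\lambda\nabla q\|\le72R_1^6\rho^{-4}\|z-z^*\|\le\tfrac12\nu^2\sigma_2\|z-z^*\|.$$

If $\|z\|\ge R_1$, then $\lambda\ge0$ and $z\cdot\nabla q\ge0$. In both cases, (19) shows that the left side of (20) is at least $\frac12\nu^2\sigma_2\|z-z^*\|$.

On any ball of moderate radius, therefore, $\|z-z^*\|$ and $|b|$ are at most moderate multiples of η, and $|s|^3\le\eta$. On such a ball,

$$\|Q'^TQ\|\ge\sigma_3\|w-w^*\|^3 \tag{21}$$

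with $\sigma_3$ moderate.

The homogeneous quadratic part $B$ of $4Q$ satisfies

$$\|B(w)\|^2\ge\|z\|^4+(b^2+s^2)^2\ge\tfrac12\|w\|^4.$$

The other coefficients of $Q$ have a moderate bound. By Euler's identity, there is a moderate $R_2\ge4\|w^*\|$ such that $w\cdot\nabla\Phi\ge\frac12\|w\|^4$ for $\|w\|\ge R_2$. In that region,

$$\|Q'^TQ\|\ge\tfrac1{64}\|w-w^*\|^3. \tag{22}$$

Finally, let $F(x)=\varrho^2Q(x/\varrho)$ with ϱ small. Part 1 is immediate. Part 2 follows from Lemma 3.3 and (21) when $\|x\|\le\varrho R_2$, and from (22) otherwise. For a small ε, inequality (17) shows that $\|F(x)\|\le\varepsilon$ determines $\xi^*$ to within $1/4$. This proves Part 3. ∎

The P-matrix linear complementarity problem and simple stochastic games reduce to finding the end of a unique line with increasing potential [24]. Such a line is an SVL instance, in which layer $j$ holds the last vertex of potential at most $j$. A polynomial-time solver for the systems of Theorem 4.2, for even one $\gamma<1/3$, would therefore solve both problems in polynomial time. It would also refute the cryptographic assumptions of [21].

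## V. Conclusions

Order $1/3$ separates two regimes of the Hölderian gradient error bound. At or above it, systems with Lipschitz second derivatives can be solved by a multi-step LM method with a uniform $\log\log(1/\varepsilon)$ iteration bound, given κ. Below it, quadratic systems with absolute constants are already PLS-complete, and a unique stationary point still leaves them as hard as SVL.

The result can also be stated for the Łojasiewicz inequality $\|\nabla\phi\|\ge c\,\phi^\theta$. Section II uses only the case $\theta=3/4$, while by Lemma 2.1 the hard instances satisfy it with $\theta=1/(4\gamma)$ and $c$ depending only on γ. For quadratic least squares problems with zero residual, the threshold is therefore $\theta=3/4$.

The lower bounds concern total running time and are conditional, as they must be unless P ≠ NP is proved. They do not exclude a fast asymptotic rate after a long slow phase. We have not optimized the constants of Algorithm 1 or tested it numerically.

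## References

[1] M. Zeng, J. Zhou, "A new adaptive multi-step Levenberg-Marquardt method and its improved convergence results," 2025.

[2] N. Yamashita, M. Fukushima, "On the rate of convergence of the Levenberg-Marquardt method," *Computing Suppl.*, vol. 15, pp. 239-249, 2001.

[3] J. Fan, J. Huang, J. Pan, "An adaptive multi-step Levenberg-Marquardt method," *J. Sci. Comput.*, vol. 78, pp. 531-548, 2019.

[4] R. Behling, D.S. Gonçalves, S.A. Santos, "Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition," *J. Optim. Theory Appl.*, vol. 183, pp. 1099-1122, 2019.

[5] M. Ahookhosh, F.J. Aragón Artacho, R.M.T. Fleming, P.T. Vuong, "Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity," arXiv:1703.07461.

[6] C.-p. Lee, S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470.

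[7] A. Leykin, J. Verschelde, A. Zhao, "Newton's method with deflation for isolated singularities of polynomial systems," arXiv:math/0408419.

[8] M. Giusti, J.-C. Yakoubsohn, "Approximation numérique de racines isolées multiples de systèmes analytiques," arXiv:1809.05446.

[9] K. Lee, N. Li, L. Zhi, "Two-step Newton's method for deflation-one singular zeros of analytic systems," arXiv:2305.10803.

[10] M. Karapetyants, V. Kolmogorov, J. Zapata, "A superlinear arclength endgame for corank-one singular polynomial systems," arXiv:2607.06329.

[11] S. Masiha, N. Kiyavash, P. Thiran, "Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions," arXiv:2606.28278.

[12] P. Hubáček, E. Yogev, "Hardness of continuous local search: query complexity and cryptographic lower bounds," *SIAM J. Comput.*, vol. 49, 2020.

[13] A. Hollender, M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *Proc. COLT*, 2023.

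[14] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, "The complexity of computing KKT solutions of quadratic programs," arXiv:2311.13738.

[15] A.A. Ahmadi, G. Hall, "On approximate computation of critical points," arXiv:2601.21917.

[16] D.S. Johnson, C.H. Papadimitriou, M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, pp. 79-100, 1988.

[17] Yu. Nesterov, "Modified Gauss-Newton scheme with worst case guarantees for global performance," *Optim. Methods Softw.*, vol. 22, pp. 469-483, 2007.

[18] N. Marumo, T. Okuno, A. Takeda, "Majorization-minimization-based Levenberg-Marquardt method for constrained nonlinear least squares," *Comput. Optim. Appl.*, vol. 84, 2023.

[19] D. Drusvyatskiy, A.S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, pp. 919-948, 2018.

[20] N. Bitansky, O. Paneth, A. Rosen, "On the cryptographic hardness of finding a Nash equilibrium," *Proc. FOCS*, 2015.

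[21] S. Garg, O. Pandey, A. Srinivasan, "Revisiting the cryptographic hardness of finding a Nash equilibrium," *Proc. CRYPTO*, 2016.

[22] C.H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, pp. 766-776, 1989.

[23] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, pp. 213-221, 1999.

[24] J. Fearnley, S. Gordon, R. Mehta, R. Savani, "Unique end of potential line," arXiv:1811.03841.
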